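\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Cobs}{C_{\mathrm{obs}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Final State Observability in Banach spaces without Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
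Gallaun, Meichsner and Seifert proved that, for an exponentially bounded semigroup on a Banach space and a bounded observation operator, an uncertainty principle and a dissipation estimate imply final state observability with an explicit constant, provided their rates satisfy monotonicity and integrability conditions. We give a short proof of this theorem which needs neither an iteration nor a telescoping series. The times at which the observation is small are sorted by the size of the state, and each class turns out to lie in a short interval. Under the same assumptions, the argument yields a smaller constant, a bound for the final state by the observation at each single time outside a small exceptional set, and observability from every set of times of positive measure.
\end{abstract}

\section{Introduction}

Let $(S(t))_{t\geq0}$ be a semigroup on a Banach space $X$, let $C$ be a bounded operator from $X$ into a Banach space $Y$, and fix $T>0$. An initial state $x\in X$ produces the trajectory $t\mapsto S(t)x$, of which only the output $t\mapsto CS(t)x$ is seen. A \emph{final state observability estimate} says that this output controls the end of the trajectory:
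\begin{equation}\label{eq:OBS}
 \forall x\in X:\quad \norm{S(T)x}_X\leq \Cobs\int_0^T\norm{CS(t)x}_Y\,\drm t. \tag{OBS}
\end{equation}
Such estimates are the dual counterpart of null-controllability properties, see \cite{DR77,Vie05}.

The strategy of Lebeau and Robbiano \cite{LR95} derives \eqref{eq:OBS} from two properties of a family $(P_\lambda)_{\lambda>0}$ of bounded operators on $X$, which one may think of as frequency cut-offs. The first is an \emph{uncertainty principle}
\begin{equation}\label{eq:UP}
 \forall\lambda>0,\ x\in X:\quad \norm{P_\lambda x}_X\leq C_1\e^{f(\lambda)}\norm{CP_\lambda x}_Y, \tag{UP}
\end{equation}
and the second is a \emph{dissipation estimate}
\begin{equation}\label{eq:DISS}
 \forall\lambda>0,\ t\in(0,T],\ x\in X:\quad \norm{(\id-P_\lambda)S(t)x}_X\leq C_2\e^{-g(\lambda)h(t)+\omega t}\norm{x}_X. \tag{DISS}
\end{equation}
Power functions $f,g,h$ are treated in \cite{Mil10,TT11,BPS18,NTTV20,GST20}, and Duyckaerts and Miller \cite{DM12} admitted more general rates in Hilbert spaces. Gallaun, Meichsner and Seifert \cite[Theorem 2.1]{GMS23} proved
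\[
 \eqref{eq:UP}+\eqref{eq:DISS}\implies\eqref{eq:OBS}
\]
in Banach spaces, with an explicit bound on $\Cobs$, under monotonicity assumptions and an integrability condition on the rates.

All proofs of this implication that we know of fix a sequence of time intervals, establish an approximate observability or controllability statement on each, and then chain these statements together. The chaining is done by iteration, as in \cite{TT11,NTTV20,GST20,GMS23}, or by a telescoping series, as in \cite{Mil10,DM12,PW13}. This includes the streamlined proof of Gabel and Seelmann \cite{GS23} for power functions, as well as the recent accounts in \cite{Mar26} and \cite[Section 4.1]{Xie26}.

The purpose of this note is to show that no chaining is needed. We let the size of the state select the frequency. Call a time \emph{bad} if the output at that time is small compared with the final state. If two bad times carry states of comparable logarithmic size, then they are close to each other: otherwise the high frequencies would have decayed in between, and \eqref{eq:UP} would make the state visible at the later time. Hence the bad times are covered by intervals, one for each dyadic range of the logarithmic size. The integrability condition of \cite{GMS23} bounds the total length of these intervals by $T/4$, and integrating over the remaining times gives \eqref{eq:OBS}.

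Section~\ref{sec:main} contains the theorem, a comparison with earlier work, and the proof, which uses no external results. In Section~\ref{sec:measurable} we read off observability from measurable sets of times.

\section{Final State Observability via Level Sets}
\label{sec:main}

We write $\abs{\,\cdot\,}$ for Lebesgue measure and $\omega_+:=\max\{\omega,0\}$. Part (b) of the next theorem contains \cite[Theorem 2.1]{GMS23}, and part (a) is the pointwise estimate behind it.

\begin{theorem}\label{thm:main}
Let $X,Y$ be Banach spaces, $C\in\cL(X,Y)$, $P_\lambda\in\cL(X)$ for $\lambda>0$, and $T>0$. Let $(S(t))_{t\geq0}$ be a semigroup on $X$ with $\norm{S(t)}\leq M\e^{\omega t}$ for all $t\geq0$, where $M\geq1$ and $\omega\in\R$, such that $t\mapsto\norm{CS(t)x}_Y$ is measurable for every $x\in X$. Let $f,g,h\colon(0,\infty)\to(0,\infty)$ be measurable, with $f$ and $h$ strictly increasing and bijective and $\lambda\mapsto\lambda/g(f^{-1}(\lambda))$ non-increasing. Suppose that \eqref{eq:UP} and \eqref{eq:DISS} hold with $C_1\geq0$ and $C_2\geq1$, and put
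\[
 K:=\bigl(C_1\norm{C}_{\cL(X,Y)}+1\bigr)C_2,\qquad
 \delta(\lambda):=h^{-1}\Bigl(\frac{4\lambda}{g(f^{-1}(\lambda))}\Bigr)\quad(\lambda>0).
\]
\begin{enumerate}[\upshape(a)]
\item For all $a\geq0$ and $x\in X$, the set
\[
 B:=\Bigl\{t\in[0,T]:\ \norm{S(T)x}_X>3MC_1\sqrt K\,\e^{2a+\omega(T-t)}\norm{CS(t)x}_Y\Bigr\}
\]
satisfies
\[
 \abs{B}\leq\frac1{\ln2}\int_a^\infty\delta(\lambda)\,\frac{\drm\lambda}{\lambda}.
\]
\item If $\lambda_T\geq0$ satisfies
\begin{equation}\label{eq:int}
 \int_{\lambda_T}^\infty\delta(\lambda)\,\frac{\drm\lambda}{\lambda}\leq\frac{\ln2}{4}\,T,
\end{equation}
then \eqref{eq:OBS} holds with
\begin{equation}\label{eq:Cobs}
 \Cobs=\frac{4MC_1\sqrt K}{T}\,\e^{2\lambda_T+\omega_+T}.
\end{equation}
\end{enumerate}
\end{theorem}

The number $\delta(\lambda)$ is a waiting time: after it, the dissipation factor for the cut-off whose cost in \eqref{eq:UP} is $\e^{\lambda}$ has dropped to $\e^{-4\lambda}$. By assumption, $\delta$ is positive and non-increasing. As in \cite{GMS23}, the semigroup need not be strongly continuous, and the $P_\lambda$ need not be projections or commute with it. Before the proof, we compare the statement and the method with the literature.

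\begin{remark}\label{rem:strength}
In \cite[Theorem 2.1]{GMS23}, condition \eqref{eq:int} is imposed with $\min\{1,T\}$ in place of $T$, which is more restrictive. The other assumptions are the same. The conclusion there is \eqref{eq:OBS} with
\[
 \Cobs\leq\frac{8\e^3MC_1(MK)^{6/(\e\ln2)}}{T}\,\e^{6\lambda_T+\omega_+T}.
\]
Since $M,K\geq1$, $\lambda_T\geq0$ and $6/(\e\ln2)>1/2$, the constant \eqref{eq:Cobs} obeys this bound. Thus Theorem~\ref{thm:main} recovers that result in full, including the estimate of the constant.
\end{remark}

\begin{remark}\label{rem:credit}
Step~1 below is the usual splitting into low and high frequencies, with which the proofs in \cite{GMS23} and \cite{GS23} also begin. The doubling frequencies $\lambda_k$ and the comparison of $\sum_k\delta(\lambda_k)$ with an integral are taken from \cite{GMS23}. Decomposition into dyadic level sets is a standard device of real analysis, but we have not seen it used as in Step~2.

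That step replaces the rest of the earlier arguments. In \cite{GMS23}, one constructs a sequence of time steps, integrates the inequality of Step~1 over each of them, iterates, shows that a product of remainders tends to zero, and estimates the series of accumulated costs. A telescoping proof needs the sequence of times too, together with weights that match from one interval to the next and a limit for the remainder. Here the inequality of Step~1 is never inserted into itself or summed. It is used once, to exclude a pair of times.
\end{remark}

\begin{example}\label{ex:power}
Let $f(\lambda)=c_1\lambda^{\gamma_1}$, $g(\lambda)=c_2\lambda^{\gamma_2}$ and $h(t)=t^{\gamma_3}$, with positive parameters and $\gamma_1<\gamma_2$. Then $\delta(\lambda)=D\lambda^{-1/\kappa}$, where
\[
 \kappa:=\frac{\gamma_1\gamma_3}{\gamma_2-\gamma_1},\qquad D:=\biggl(\frac{4c_1^{\gamma_2/\gamma_1}}{c_2}\biggr)^{1/\gamma_3}.
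\]
Hence $\int_a^\infty\delta(\lambda)\,\drm\lambda/\lambda=D\kappa a^{-1/\kappa}$ for $a>0$, and \eqref{eq:int} holds for $\lambda_T=\bigl(4D\kappa/(T\ln2)\bigr)^\kappa$. So \eqref{eq:Cobs} has the familiar blow-up $\exp(cT^{-\kappa})$ for small $T$, cf.\ \cite{Mil10,GST20}.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a\geq0$ and $x\in X$. For $t\in[0,T]$ put
\[
 u(t):=\e^{-\omega t}\norm{S(t)x}_X,\qquad v(t):=C_1\e^{-\omega t}\norm{CS(t)x}_Y.
\]

\textit{Step 1. An inequality for two times.}
Let $\lambda>0$ and $s,t\in[0,T]$ with $t-s\geq\delta(\lambda)$. Write $P:=P_{f^{-1}(\lambda)}$ and $z:=S(t)x$. By \eqref{eq:UP} and $CPz=Cz-C(\id-P)z$,
\begin{align*}
 \norm{z}_X&\leq C_1\e^\lambda\norm{CPz}_Y+\norm{(\id-P)z}_X\\
 &\leq C_1\e^\lambda\norm{Cz}_Y+\bigl(C_1\norm{C}_{\cL(X,Y)}+1\bigr)\e^\lambda\norm{(\id-P)z}_X.
\end{align*}
As $z=S(t-s)S(s)x$ and $g(f^{-1}(\lambda))h(t-s)\geq4\lambda$, estimate \eqref{eq:DISS} gives $\norm{(\id-P)z}_X\leq C_2\e^{-4\lambda+\omega t}u(s)$. Therefore
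\begin{equation}\label{eq:two}
 u(t)\leq\e^\lambda v(t)+K\e^{-3\lambda}u(s).
\end{equation}

\textit{Step 2. Covering the bad times.}
If $S(T)x=0$, then $B$ is empty. Otherwise, define $\lambda_0>0$ by $\e^{\lambda_0}=\frac32\sqrt K\,\e^{2a}$ and put $\lambda_k:=2^k\lambda_0$ for $k\in\N$, so that $\e^{2\lambda_k}\geq2K$ for all $k\in\N_0$. Multiplying $x$ by a positive number does not change $B$, so we may assume $\norm{S(T)x}_X=M\e^{\omega T+\lambda_0}$. Then
\[
 B=\{t\in[0,T]:\ v(t)<\tfrac12\},
\]
and $\norm{S(T)x}_X\leq M\e^{\omega(T-t)}\norm{S(t)x}_X$ shows that $u\geq\e^{\lambda_0}$ on $[0,T]$. Thus $B$ is the union of the sets
\[
 B_k:=\{t\in B:\ \e^{\lambda_k}\leq u(t)<\e^{2\lambda_k}\}\qquad(k\in\N_0).
\]
If there were $s,t\in B_k$ with $t-s\geq\delta(\lambda_k)$, then \eqref{eq:two} would give the contradiction
\[
 \e^{\lambda_k}\leq u(t)<\tfrac12\e^{\lambda_k}+K\e^{-\lambda_k}\leq\e^{\lambda_k}.
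\]
So $B_k$ lies in an interval of length $\delta(\lambda_k)$. These intervals cover the measurable set $B$, whence
\begin{equation}\label{eq:cover}
 \abs{B}\leq\sum_{k=0}^\infty\delta(\lambda_k).
\end{equation}
Since $\delta$ is non-increasing, $\delta(\lambda_k)\ln2\leq\int_{\lambda_k/2}^{\lambda_k}\delta(\lambda)\,\drm\lambda/\lambda$. Summing over $k$ and using $\lambda_0/2\geq a$ proves (a).

For (b), take $a=\lambda_T$. By (a) and \eqref{eq:int}, the inequality
\[
 \norm{S(T)x}_X\leq3MC_1\sqrt K\,\e^{2\lambda_T+\omega_+T}\norm{CS(t)x}_Y
\]
holds for all $t$ in a subset of $[0,T]$ of measure at least $3T/4$. Integration over this subset yields \eqref{eq:OBS} with the constant \eqref{eq:Cobs}.
\end{proof}

\section{Final State Observability for Measurable Sets of Times}
\label{sec:measurable}

Observability from a measurable set $E$ of times is usually proved by running a telescoping series towards a density point of $E$, see \cite{PW13,GS23}. The resulting constant depends on the structure of $E$ near that point. For a class of degenerate parabolic equations, Liu and Wu \cite[Section 5.1]{LW27} obtain a uniform bound by telescoping along a partition of the observation times according to their measure. In the present setting such uniformity is immediate, because the set $B$ in Theorem~\ref{thm:main}(a) can be made too small to fill $E$.

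\begin{corollary}\label{cor:measurable}
In the setting of Theorem~\ref{thm:main}, let $E\subseteq[0,T]$ be measurable with $\abs{E}>0$, and let $\lambda_E\geq0$ satisfy
\begin{equation}\label{eq:intE}
 \int_{\lambda_E}^\infty\delta(\lambda)\,\frac{\drm\lambda}{\lambda}\leq\frac{\ln2}{4}\,\abs{E}.
\end{equation}
Then for all $r\in(0,\infty]$ and $x\in X$ we have, with $1/\infty:=0$,
\[
 \norm{S(T)x}_X\leq3MC_1\sqrt K\,\Bigl(\frac{4}{3\abs{E}}\Bigr)^{1/r}\e^{2\lambda_E+\omega_+T}\,\bigl\lVert\,\norm{CS(\cdot)x}_Y\bigr\rVert_{L_r(E)}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(a) with $a=\lambda_E$ gives $\abs{E\setminus B}\geq3\abs{E}/4$. For $t\in E\setminus B$ we have $\norm{S(T)x}_X\leq3MC_1\sqrt K\,\e^{2\lambda_E+\omega_+T}\norm{CS(t)x}_Y$. Now take the $L_r$-(quasi-)norm over $E\setminus B$.
\end{proof}

If \eqref{eq:int} holds for some $\lambda_T$, then the tails of the integral tend to zero. Hence a suitable $\lambda_E$ exists for every $E$ of positive measure, and it can be chosen to depend on $E$ only through $\abs{E}$. For the power functions of Example~\ref{ex:power}, one may take $\lambda_E=\bigl(4D\kappa/(\abs{E}\ln2)\bigr)^\kappa$.

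\begin{remark}
Corollary~\ref{cor:measurable} stays true if $\delta$ is merely measurable, without the monotonicity of $\lambda\mapsto\lambda/g(f^{-1}(\lambda))$, provided $3\sqrt K$ is replaced by $4K$. Indeed, the argument up to \eqref{eq:cover} works for every $\lambda_0$ with $\e^{2\lambda_0}\geq2K$. It shows that the set of $t\in[0,T]$ with
\[
 \norm{S(T)x}_X>2MC_1\e^{\lambda_0+\omega(T-t)}\norm{CS(t)x}_Y
\]
has measure at most $\sum_{k\geq0}\delta(2^k\lambda_0)$. With $b:=\max\{\lambda_E,\frac12\ln(2K)\}$, condition \eqref{eq:intE} gives
\[
 \frac1{\ln2}\int_b^{2b}\sum_{k=0}^\infty\delta(2^k\lambda)\,\frac{\drm\lambda}{\lambda}
 =\frac1{\ln2}\int_b^\infty\delta(\lambda)\,\frac{\drm\lambda}{\lambda}\leq\frac{\abs{E}}4.
\]
The left-hand side is an average over $[b,2b]$, so the sum is at most $\abs{E}/4$ for some $\lambda_0\in[b,2b]$. This $\lambda_0$ satisfies $\e^{2\lambda_0}\geq2K$ and $\e^{\lambda_0}\leq2K\e^{2\lambda_E}$, and we conclude as before.
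\end{remark}

\end{document}
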